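# Length-Bounded Elementary Formal Systems are Simple Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinohara proved that the languages of length-bounded elementary formal systems (EFS's) with at most $n$ axioms are inferable from positive data, and he set this result apart from Wright's theorem on unions. We show that, over a fixed finite signature, these languages are unions of at most $n$ members of a single indexed family with finite thickness.

Our main result is a quantitative converse. Write a language as a union of pieces accepted by a fixed nondeterministic linear-space interpreter. Charge $1+\lfloor b/(N\log 2N)\rfloor$ for a piece with a $b$-bit program and a shortest word of length $N$. The least total charge and the least number of axioms bound each other up to constant factors, where the interpreter is chosen to suit the signature in one direction, and the signature to suit the interpreter in the other. For instance, over a suitable fixed signature, the languages of $s$-state deterministic automata on two or more letters need $\Theta(s/\log\log s)$ axioms in the worst case.

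Finally, leaving effectiveness aside, we determine which classes over a countable universe consist of $n$-fold unions from a class with finite thickness.

## 1. Introduction

In inductive inference from positive data, a machine reads an enumeration of an unknown language and has to converge to a description of it. Gold [6] showed that no machine does this for all regular languages. Angluin [2] showed that it can be done for an indexed family with *finite thickness*, in which each word belongs to only finitely many languages. Wright [16, 12] introduced the weaker condition of *finite elasticity* and used it to treat unions of at most $n$ languages from such a family. We call these *simple unions*.

Shinohara [13, 15] then proved inferability for length-bounded EFS's with at most $n$ axioms. An EFS is a logic program on words, and the length-bounded ones define all context-sensitive languages when auxiliary symbols are available [3]. At the end of Section 2 of [13] he explains that Wright's theorem does not immediately give such a result, since the languages of EFS's are unlike simple unions. Indeed, one axiom acts on the words produced by another, and it need not define any word by itself.

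Later work generalized both theorems. Shinohara [14] extended his to abstract monotonic formal systems. Moriyama and Sato [11] and Kanazawa [8] found further operations that preserve finite elasticity, and Akama [1] showed that every monotone continuous operation does. Jain and Sharma [7] obtained the same mind change bound $\omega^n$ for $n$ axioms as for unions of $n$ pattern languages. These results give sufficient conditions for inferability and measure its difficulty. They do not say which classes lie in the hierarchy by number of axioms. To our knowledge it has not been asked whether this hierarchy goes beyond simple unions at all.

Consider the EFS
$$\{\,p(ab)\leftarrow,\quad p(axb)\leftarrow p(x),\quad p(bbbaaa)\leftarrow\,\},$$
whose heads have lengths 2, 3 and 6. Take the words of length at least 2 provable from the first axiom, those of length at least 3 provable from the first two, and those of length at least 6 provable from all three. The language is the union of these three pieces. Each piece is described by axioms no longer than its shortest word, so a given word lies in only finitely many pieces of this kind.

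In this paper we show that this observation accounts for the whole hierarchy. First we derive Shinohara's theorem from Wright's, in a stronger form: only the number of different head lengths has to be bounded.

Next we prove the converse. Whenever a language is a union of pieces whose programs are short relative to their shortest words, it has an EFS with correspondingly few axioms. This characterizes the classes that lie in some level of the hierarchy, and it determines the number of axioms up to constant factors (Theorem 10). It also shows that EFS's are optimal, up to a constant factor, in a wide family of grammar formalisms.

Finally we characterize simple unions without reference to any formalism. Apart from effectiveness, they are exactly the classes covered by the abstract theorem of [14], with the same $n$ (Theorem 14).

## 2. Preliminaries

We write $\#F$ for the size of a set $F$. Logarithms are to base 2 unless a base is shown, and
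$$\lambda(N)=N\log 2N .$$

### 2.1 Elementary formal systems

We follow [3, 13]. A *signature* $S=(\Delta,\Pi)$ consists of a finite alphabet $\Delta$ and a finite set $\Pi$ of predicate symbols of positive arity, including a unary symbol $p$.

A *term*, or *pattern*, is a nonempty string of variables and symbols of $\Delta$. An *atom* has the form $q(\pi_1,\dots,\pi_k)$, where $q\in\Pi$ has arity $k$ and the $\pi_i$ are terms. Its *length* is $|\pi_1|+\dots+|\pi_k|$. A *clause* has the form $A\leftarrow B_1,\dots,B_m$ with atoms $A,B_i$ and $m\ge0$. Its *length* is that of its head $A$. An *EFS* is a finite set of clauses, its *axioms*.

Substitutions replace variables by terms, so they never erase. A term, atom or clause without variables is *ground*. The ground instances of a pattern form a *pattern language*. We identify clauses that differ only in the names of variables.

**DEFINITION** A clause $A\leftarrow B_1,\dots,B_m$ is *length-bounded* if $|A\theta|\ge\sum_i|B_i\theta|$ for all substitutions $\theta$. From now on all clauses and all EFS's are assumed to be length-bounded.

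**DEFINITION** The *model* $M(\Gamma)$ is the least set of ground atoms closed under the ground instances of the axioms of $\Gamma$. The *language* of $\Gamma$ is $L(\Gamma,p)=\{w\mid p(w)\in M(\Gamma)\}$. We write $L^n(S)$ for the class of languages of EFS's over $S$ with at most $n$ axioms, and $\mathrm{ax}_S(L)$ for the least $n$ with $L\in L^n(S)$. If there is none, $\mathrm{ax}_S(L)=\infty$.

Let $\Gamma[N]$ be the set of axioms of $\Gamma$ of length at most $N$.

**LEMMA 1** [13] If $A\in M(\Gamma)$, then $A\in M(\Gamma[\,|A|\,])$.

*Proof* No atom in a proof tree of $A$ is longer than $A$, and no head is longer than its instances. □

Since a proof of $A$ involves only atoms of length at most $|A|$, the relation $A\in M(\Gamma)$ is decidable.

**LEMMA 2** For each signature $S$ there is a constant $c_S$ such that there are fewer than $(c_SN)^{2N}$ clauses of length at most $N$. Consequently $L^n(S)$ contains at most $(c_SN)^{2nN}$ subsets of $\Delta^N$.

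*Proof* The body of such a clause has total length at most $N$, and all its variables occur in the head. So we may name the variables $x_1,\dots,x_N$, and the terms of the clause contain at most $2N$ symbols in all. Tag each symbol to show whether it continues a term, begins a further term of the same atom, or begins an atom with a given predicate symbol. Pad the result to length $2N$ with a new letter.

This is an injective encoding by strings over $(N+\#\Delta)(\#\Pi+2)+1\le c_SN$ letters. The string consisting only of padding is unused and can stand for an absent axiom. The second claim now follows from Lemma 1. □

### 2.2 Inductive inference from positive data

Let $U$ be a countably infinite set, such as the set of words or of ground atoms. An *indexed family* is a sequence $R_1,R_2,\dots$ of subsets of $U$ in which membership is uniformly decidable. It is *inferable from positive data* if some algorithm, given any enumeration of any nonempty member, converges to an index of that member.

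**DEFINITION** A class $\mathcal C$ of subsets of $U$ has *finite thickness* if every element of $U$ lies in only finitely many members. It has *finite elasticity* if there are no infinite sequences $A_0,A_1,\ldots\in U$ and $R_1,R_2,\ldots\in\mathcal C$ such that $A_0,\dots,A_{k-1}\in R_k$ and $A_k\notin R_k$ for all $k\ge1$.

This is the corrected definition of [12], which replaces the one printed in [13, 16]. Both properties pass to subclasses. We write $\mathcal T^{[n]}$ for the class of unions of at most $n$ members of $\mathcal T$, including the empty union.

**THEOREM 3** [16, 12] If $\mathcal T$ has finite thickness, then $\mathcal T^{[n]}$ has finite elasticity for every $n$. An indexed family with finite elasticity is inferable from positive data.

We also need a standard property of finite elasticity (see [9]).

**LEMMA 4** Let $\mathcal C$ have finite elasticity. Every $R\subseteq U$ has a finite subset $F$ such that each member of $\mathcal C$ that includes $F$ includes $R$.

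*Proof* Otherwise $R$ is nonempty. Take $A_0\in R$. Given $A_0,\dots,A_{k-1}\in R$, choose $R_k\in\mathcal C$ that contains them but does not include $R$, and choose $A_k\in R-R_k$. These sequences contradict finite elasticity. □

## 3. Decomposition of EFS models and languages into unions

Fix a signature $S$.

**DEFINITION** Let $\Gamma$ be a nonempty EFS whose longest axiom has length $N$. The *tail* of $\Gamma$ is $T(\Gamma)=\{A\in M(\Gamma)\mid |A|\ge N\}$. Its *tail language* is $\{w\mid p(w)\in T(\Gamma)\}$.

**THEOREM 5** The tails of EFS's over $S$ form an indexed family with finite thickness, and so do the tail languages. If the axioms of $\Gamma$ have at most $n$ different lengths, then $M(\Gamma)$ is a union of at most $n$ tails, and $L(\Gamma,p)$ is a union of at most $n$ tail languages.

*Proof* Membership in tails is uniformly decidable. If $A\in T(\Gamma)$, then all axioms of $\Gamma$ have length at most $|A|$. By Lemma 2 there are only finitely many such $\Gamma$.

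Let $N_1<\dots<N_k$ be the lengths of the axioms of $\Gamma$. We claim that
$$M(\Gamma)=T(\Gamma[N_1])\cup\dots\cup T(\Gamma[N_k]).$$
Each set on the right is included in $M(\Gamma)$. Let $A\in M(\Gamma)$. By Lemma 1, $N_1\le|A|$. Take the largest $i$ with $N_i\le|A|$. Then $\Gamma[\,|A|\,]=\Gamma[N_i]$, so $A\in T(\Gamma[N_i])$, again by Lemma 1. For languages, restrict the argument to atoms $p(w)$. □

Theorem 3 now gives the following extension of Theorems 14 and 15 of [13].

**COROLLARY 6** Fix $S$ and $n$. The models of the EFS's over $S$ whose axioms have at most $n$ different lengths are inferable from positive data, and so are their languages. The number of axioms need not be bounded.

Already for $n=1$ this class contains every subset of every $\Delta^N$. If $\#\Delta\ge2$, it therefore lies in no $L^m(S)$, by Lemma 2.

To obtain a converse we have to measure the pieces. For the rest of this section and the next we fix an alphabet $\Sigma$ with $\sigma$ letters. We consider languages $L\subseteq\Sigma^+$ and signatures with $\Delta\supseteq\Sigma$.

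**DEFINITION** An *interpreter* $V$ is a nondeterministic Turing machine with an input $w\in\Sigma^+$ and a two-way read-only tape holding $\vdash u\dashv$, where $u\in\{0,1\}^*$ is the *program*. The program head starts on $\vdash$ and does not pass the end markers. The machine uses at most $c|w|$ cells of work space, where $c$ depends on neither $u$ nor $w$. We write $V(u)$ for the set of words accepted with program $u$.

We freely use separators in programs, since encoding them in binary costs a constant factor. The interpreters described below are understood to reject when they would exceed their space bound.

**DEFINITION** If $V(u)$ is nonempty and its shortest word has length $N$, the *cost* of $u$ is
$$1+\lfloor |u|/\lambda(N)\rfloor .$$
The *weight* $\mathrm{wt}_V(L)$ is the least total cost of programs $u_1,\dots,u_k$ such that $L=V(u_1)\cup\dots\cup V(u_k)$. If there are no such programs, it is $\infty$.

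The languages $V(u)$ with $u$ of cost at most $k$ have finite thickness, because $w\in V(u)$ implies $|u|<k\lambda(|w|)$. Thus any class of bounded weight consists of simple unions.

We shall bound the weight by the number of axioms. The argument uses only the following properties of EFS's.

**DEFINITION** A *linear-space formalism* assigns a language $\Phi(G)\subseteq\Sigma^+$ to each finite set $G$ of objects called *productions*. Each production has an integer *length* $N\ge1$ and a binary code of $O(\lambda(N))$ bits. Let $G[N]$ be the set of members of $G$ of length at most $N$. We require:

1. $\Phi(\emptyset)=\emptyset$, and $G\subseteq G'$ implies $\Phi(G)\subseteq\Phi(G')$.
2. If $w\in\Phi(G)$, then $w\in\Phi(G[\,|w|\,])$.
3. Some interpreter accepts exactly $\Phi(G)$ whenever its program lists the codes of the members of $G$.

**LEMMA 7** For each signature, $\Phi(\Gamma)=L(\Gamma,p)\cap\Sigma^+$ is a linear-space formalism whose productions are the clauses.

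*Proof* With its variables numbered in binary, a clause of length $N$ takes $O(\lambda(N))$ bits. Condition 1 is clear, and condition 2 is Lemma 1.

For condition 3, the interpreter keeps a list of ground atoms, initially $p(w)$, and accepts when the list is empty. In one step it takes the first atom $A$ and chooses a clause of length at most $|A|$ on the program tape. It guesses a division of the arguments of $A$ into nonempty factors, one for each symbol in the terms of the head. It checks that the predicate symbols, argument boundaries and constants agree, and that equal variables receive equal factors. It then replaces $A$ by the corresponding instance of the body.

Variable names and positions within the chosen clause take $O(\log 2|w|)$ bits. By length-boundedness the total length of the list never exceeds $|w|$. Since arities are positive, the list occupies $O(|w|)$ cells. □

Describing each of $n$ tails from scratch would give weight $O(n^2)$. We get a linear bound by grouping productions of comparable length.

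**THEOREM 8** For every linear-space formalism $\Phi$ there are an interpreter $V$ and a constant $c$ such that $\mathrm{wt}_V(\Phi(G))\le c\cdot\#G$ for all $G$.

*Proof* A program of $V$ consists of a number $N$ in unary and a list of productions. The interpreter checks that $|w|\ge N$ and then runs the interpreter of $\Phi$ on the list.

Let $G$ have $n_j$ productions whose length lies in $[2^j,2^{j+1})$. For each $j$ with $n_j>0$, let $u_j$ consist of the number $2^j$ and the set $G_j=G[2^{j+1}-1]$. Then $V(u_j)\subseteq\Phi(G)$.

Conversely, let $w\in\Phi(G)$. By conditions 1 and 2, some production of $G$ has length at most $|w|$. Take the largest $j$ with $n_j>0$ and $2^j\le|w|$. Then $G[\,|w|\,]\subseteq G_j$, so $w\in V(u_j)$. Hence $\Phi(G)$ is the union of the nonempty sets $V(u_j)$.

Since $n_j\ge1$ and $\lambda(2^{i+1})\le4\lambda(2^i)$, there is a constant $c'$ with
$$|u_j|\le c'\sum_{i\le j}n_i\lambda(2^i).$$
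Every word of $V(u_j)$ has length at least $2^j$, and $\lambda(2^i)/\lambda(2^j)\le2^{i-j}$ for $i\le j$. The total cost is therefore at most
$$\#G+c'\sum_i n_i\sum_{j\ge i}2^{i-j}=(1+2c')\,\#G .\qquad\square$$

## 4. Construction of EFS's from unions

We now go in the opposite direction. By Lemma 1, a word of length $N$ can use only axioms of length at most $N$. The constants in such an axiom hold $O(N)$ bits, which is too little by a logarithmic factor. We therefore store programs in the *order of the variables*. A fixed set of axioms simulates a linear bounded machine in the usual way, and this machine reads a stored permutation by passing test words through it.

**THEOREM 9** For every interpreter $V$ there are a signature $S$ with three predicate symbols and a constant $c$ such that $\mathrm{ax}_S(L)\le c\cdot\mathrm{wt}_V(L)$ for all $L\subseteq\Sigma^+$.

*Proof* The empty language needs no axioms. Let $L=V(u_1)\cup\dots\cup V(u_k)$ with nonempty pieces and total cost $K\ge k\ge1$. We construct an EFS for $L$ with $O(K)$ axioms. Its signature and the implied constant will depend only on $V$ and $\Sigma$.

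*Step 1. Cutting the programs into blocks.* Put $\beta=(\sigma+1)^8$, and let $d$ be the least integer with $d\ge4$ and $\beta^d\ge258K$. Let $N_i$ be the maximum of $8d$ and the length of a shortest word of $V(u_i)$. Let $e_i$ be the largest integer with $8\cdot4^{e_i}\le N_i$, and put $m_i=2\cdot4^{e_i}$. As $N_i\ge32$, we have $e_i\ge1$ and
$$d+m_i+2\le N_i/8+N_i/4+N_i/16<N_i/2. \tag{1}$$
From $N_i<32\cdot4^{e_i}$ we also get
$$\lambda(N_i)\le32\cdot4^{e_i}(2e_i+6)\le256\,e_i4^{e_i}.$$

Cut $\vdash u_i\dashv$ into *blocks* of $e_i4^{e_i}$ symbols, padding the last one. The number of blocks is at most $256|u_i|/\lambda(N_i)+2$, which is at most 258 times the cost of $u_i$. So there are at most $258K\le\beta^d$ blocks in all. Number them consecutively from 0, program by program. The *address* of a block is its number, written with exactly $d$ digits in base $\beta$. Let $\alpha_i$ be the address of the first block of $u_i$.

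*Step 2. Storing a block in a permutation.* For a permutation $\tau$ of $\{1,\dots,m\}$ let
$$\rho_\tau(j)=\#\{h<j\mid\tau(h)<\tau(j)\}.$$
Every sequence with $0\le\rho(j)<j$ for all $j$ equals $\rho_\tau$ for exactly one $\tau$. This is the classical coding of permutations by inversion tables.

A block of $u_i$ is a string over the four symbols $0,1,\vdash,\dashv$. Read it as $4^{e_i}$ numbers, each with $e_i$ digits in base 4. These numbers are less than $4^{e_i}$. If the block has address $\alpha$, we can therefore choose a permutation $\tau_\alpha$ of $\{1,\dots,m_i\}$ for which they are the values $\rho_{\tau_\alpha}(j)$ with $4^{e_i}<j\le m_i$.

*Step 3. A fixed machine.* We describe a nondeterministic one-tape machine $H$, depending only on $V$ and $\Sigma$. It starts on a word $w\in\Sigma^+$ whose first and last cells are flagged, and it never leaves these $|w|$ cells. A configuration is a word of length $|w|$ in which exactly one symbol, the scanned one, also carries the state. Let $\Delta$ be the alphabet of configurations. It contains $\Sigma$ and the following further symbols, all distinct:

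- a left marker $\triangleright$ and a blank $\square$;
- $\beta$ digits and two test symbols $\circ$ and $\bullet$;
- four state-carrying symbols $E,E',Q,Q'$, where $H$ has no move from $E$ or $Q$.

The machine rejects if $|w|<32$. Otherwise it packs $w$ into the last $\lceil|w|/2\rceil$ cells, the *work zone*, using symbols other than those listed. With enough tracks, this zone holds $w$, the work tapes of $V$, and any fixed number of counters of $O(\log|w|)$ bits. The machine then stops in the configuration
$$\triangleright E\,\square^{\lfloor|w|/2\rfloor-2}\,v,$$
where $v$ is the work zone.

Besides the moves of $H$ we allow two kinds of external step, which rewrite a prefix of the configuration.

- An *entry* replaces $\triangleright E\,\square^{d+m_i}$ by $\triangleright\alpha_i\circ^{m_i}E'$, for some $i$.
- A *query* replaces $\triangleright\alpha\,z_1\cdots z_m\,Q$ by $\triangleright\alpha\,z_{\tau_\alpha(1)}\cdots z_{\tau_\alpha(m)}\,Q'$. Here $\tau_\alpha$ permutes $\{1,\dots,m\}$ and the $z_j$ are test symbols.

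After an entry, $H$ counts the test symbols to find $m_i$ and $e_i$, and simulates $V$ on $w$ with program $u_i$. It represents the position of the program head by the address $\alpha$ standing after $\triangleright$ and by an offset within that block, kept in a counter. When the head crosses into a neighbouring block, $H$ changes $\alpha$ by one in place. Thus $\alpha$ is always the address of a block of $u_i$.

To find the symbol under the program head, $H$ needs one digit of one number $\rho_{\tau_\alpha}(j)$. It can compute this with a fixed number of counters if it can test whether $\tau_\alpha(h)=h'$. For this test it writes $\bullet$ in test cell $h'$ and $\circ$ in the other $m_i-1$ test cells. It saves its control state in the work zone and stops with $Q$ immediately after the test cells. After the query, test cell $h$ holds $\bullet$ exactly when $\tau_\alpha(h)=h'$.

The machine accepts when $V$ does. So, with the external steps, $H$ accepts $w$ if and only if $|w|\ge32$ and
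$$w\in V(u_i)\quad\text{for some } i \text{ with } d+m_i+2\le\lfloor|w|/2\rfloor. \tag{2}$$

*Step 4. The axioms.* We use unary predicate symbols $p,q$ and a binary one $r$. The EFS $\Gamma$ has five groups of axioms.

(a) For all $a,b\in\Sigma$,
$$p(ay)\leftarrow r(a,y),\qquad r(x,ay)\leftarrow r(xa,y),\qquad r(ax,b)\leftarrow q(a'xb'').$$
Here $a'$ is $a$ flagged as first and scanned in the initial state, and $b''$ is $b$ flagged as last.

(b) Each move of $H$ rewrites a factor $\gamma$ of length 1 or 2, containing the scanned symbol, into a factor $\delta$ of the same length. For each such rewriting we take $q(x\gamma y)\leftarrow q(x\delta y)$. For each symbol $f$ carrying an accepting state we take $q(xfy)\leftarrow$. We also take the versions of these clauses with $x$, $y$ or both omitted.

(c) For each $i$,
$$q(\triangleright E\,\square^{d+m_i}y)\leftarrow q(\triangleright\alpha_i\circ^{m_i}E'y).$$

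(d) For each address $\alpha$, where $\tau_\alpha$ permutes $\{1,\dots,m\}$,
$$q(\triangleright\alpha\,x_1\cdots x_m\,Q\,y)\leftarrow q(\triangleright\alpha\,x_{\tau_\alpha(1)}\cdots x_{\tau_\alpha(m)}\,Q'y).$$

(e) For each $w\in L$ with $|w|<8d$, the axiom $p(w)\leftarrow$.

Every nonempty body has the same length and the same variable occurrences as its head. Hence $\Gamma$ is length-bounded.

*Step 5. Correctness and size.* Read proofs backwards from the goal. Group (a) reduces $p(w)$ to a $q$-atom only if $w\in\Sigma^+$ and $|w|\ge3$. In that case the only $q$-atom it yields holds the initial configuration of $H$ on $w$.

On configurations, group (b) performs exactly the moves of $H$ and acceptance, and group (c) performs exactly the entries. A reachable configuration containing $Q$ begins with $\triangleright\alpha zQ$, where $\alpha$ is the address of a block of the chosen program $u_i$ and $|z|=m_i$. All addresses have $d$ digits, so only the axiom for $\alpha$ in group (d) can match. The symbol $Q$ occurs once, so $x_1\cdots x_{m_i}$ must match $z$. As substitutions do not erase, each $x_j$ matches a single symbol. Thus group (d) performs exactly the queries.

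Consequently $L(\Gamma,p)$ consists of the words listed in (e) and the words of length at least 32 that satisfy (2). All these words belong to $L$. Conversely, if $w\in V(u_i)$ and $|w|\ge8d$, then $|w|\ge N_i\ge32$, and (2) holds by (1). Hence $L(\Gamma,p)=L$.

Groups (a) and (b) have constant size. Group (c) has $k\le K$ axioms and group (d) at most $258K$. Group (e) has at most $(\sigma+1)^{8d}=\beta^d\le\beta^4+258\beta K$ axioms. The total is $O(K)$. □

Lemma 7 and Theorems 8 and 9 together give our main result.

**THEOREM 10** For every signature $S$ there is an interpreter $V$ with $\mathrm{wt}_V(L)=O(\mathrm{ax}_S(L))$. For every interpreter $V$ there is a signature $S$ with $\mathrm{ax}_S(L)=O(\mathrm{wt}_V(L))$. Both bounds are uniform in $L\subseteq\Sigma^+$.

In particular, a class of languages over $\Sigma$ is included in some $L^n(S)$ if and only if there are an interpreter $V$ and a number $k$ such that every member is a union of at most $k$ languages $V(u)$, each with $u$ of cost at most $k$.

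Applying Theorem 8 to an arbitrary linear-space formalism shows that the number of axioms is optimal among such counts of productions.

**COROLLARY 11** For every linear-space formalism $\Phi$ there are a signature $S$ and a constant $c$ such that $\mathrm{ax}_S(\Phi(G))\le c\cdot\#G$ for all $G$.

The introduction of [13] contrasts a bound on the number of axioms with a bound on the number of states of a finite automaton. We can now give the exact order of the relation between them.

**COROLLARY 12** Let $\sigma\ge2$. Let $a_S(s)$ be the maximum of $\mathrm{ax}_S(L)$ over the languages $L\subseteq\Sigma^+$ accepted by deterministic automata with at most $s$ states. Then $a_S(s)=O(s/\log\log s)$ for some fixed signature $S$, and $a_S(s)=\Omega(s/\log\log s)$ for every fixed signature $S$.

*Proof* For the upper bound, put $\ell=\lceil\frac12\log_\sigma s\rceil$ and use an interpreter with two kinds of program. A program of the first kind spells out a single word and has cost $O(1)$. We use these for the at most $\sigma\sqrt s$ words of $L$ shorter than $\ell$.

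A program of the second kind holds $\ell$ and the table of the automaton, in $O(s\log s)$ bits. It accepts the words of $L$ of length at least $\ell$. On these words a state fits into $O(|w|)$ cells. The cost is at most $1+O(s\log s)/\lambda(\ell)=O(s/\log\log s)$. Now apply Theorem 9.

The lower bound is a counting argument. Every subset of $\Sigma^N$ is accepted with at most $C\sigma^N/N$ states, for a constant $C$ (cf. [5]). Indeed, apart from a sink, the minimal automaton has at most $\min(\sigma^i,2^{\sigma^{N-i}})$ states at depth $i\le N$. For $N\ge2$ and $t=\lfloor\log_\sigma(N/2)\rfloor$, these numbers sum to at most $\sigma^{N-t}+(t+1)2^{N/2}=O(\sigma^N/N)$.

Take the largest $N$ with $C\sigma^N/N\le s$. Then $\sigma^N/N\ge s/(C\sigma)$ and $N=O(\log s)$. There are $2^{\sigma^N}$ subsets of $\Sigma^N$, so by Lemma 2 one of them needs at least
$$\frac{\sigma^N}{2N\log(c_SN)}=\Omega(s/\log\log s)$$
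axioms. □

The pieces in Theorem 5 may be described by many axioms. The next result shows that this is unavoidable: they cannot be taken from any fixed level of the hierarchy, and in particular they cannot be pattern languages. In this sense the distinction drawn in [13] is real.

**COROLLARY 13** Let $\sigma\ge2$. There are a signature $S$ and a constant $c$ with the following property. For all $n,k\ge1$ and every signature $S'$, some language $L$ with $\mathrm{ax}_S(L)\le cn$ is not a union of $k$ members of $L^n(S')$.

*Proof* Let $N=2t$ be large, let $P$ be a prime with $2^{t-1}<P<2^t$, and put $D=5n\lceil\log N\rceil$. For a polynomial $f$ of degree less than $D$ over the integers modulo $P$, let $L_f\subseteq\Sigma^N$ be its graph. Each pair $(x,f(x))$ is written as two $t$-bit numbers, using two letters of $\Sigma$.

A fixed interpreter accepts $L_f$ by Horner's rule, from a program that lists $P$ and the coefficients. The program has $O(Dt)$ bits and hence cost $O(n)$. Theorem 9 gives $S$ and $c$ with $\mathrm{ax}_S(L_f)\le cn$.

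Take $N$ so large that $P\ge kD$, and suppose that every $L_f$ is a union of $k$ members of $L^n(S')$. One of these members contains at least $D$ points of the graph, and so it determines $f$. Hence $L^n(S')$ contains at least
$$P^D\ge N^{5n(N/2-1)}$$
subsets of $\Sigma^N$. For large $N$ this exceeds the bound $(c_{S'}N)^{2nN}$ of Lemma 2. □

## 5. Classes that consist of simple unions

We now drop all requirements of effectiveness and ask which classes of subsets of $U=\{A_1,A_2,\dots\}$ consist of simple unions. The following definition is the hypothesis of Shinohara's abstract theorem [14], normalized so that the empty system defines the empty set.

**DEFINITION** A *monotonic semantics* is a map $\Phi$ from the finite subsets of some set to subsets of $U$ that preserves inclusion and has $\Phi(\emptyset)=\emptyset$. A set $G$ is *reduced* with respect to $F\subseteq U$ if it is minimal with $F\subseteq\Phi(G)$. The semantics has *bounded finite thickness* if, for every finite $F$ and every $n$, the sets $G$ with $\#G\le n$ that are reduced with respect to $F$ give only finitely many values $\Phi(G)$.

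Define the distance between two different subsets of $U$ to be $2^{-i}$, where $A_i$ is the first element on which they differ. This makes the power set of $U$ a compact metric space, in which convergence is pointwise. Let $\mathcal C^{(0)}$ be the closure of a class $\mathcal C$, and let $\mathcal C^{(j+1)}$ be the set of accumulation points of $\mathcal C^{(j)}$. These classes are closed and decreasing.

Derived sets, in a different topology, are used by Luo and Schulte [10] to count mind changes. Compact ordered spaces with the local property established at the start of the last part of the next proof are studied as Skula spaces; see [4].

**THEOREM 14** For a class $\mathcal C$ of subsets of $U$ and $n\ge1$, the following are equivalent. The classes and maps mentioned need not be effective.

1. $\mathcal C\subseteq\mathcal T^{[n]}$ for some class $\mathcal T$ with finite thickness.
2. There is an injection $\eta:U\to\{0,1\}^+$ such that every member of $\mathcal C$ is $\eta^{-1}(L)$ for a union $L$ of at most $n$ pattern languages.
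3. There are a signature $S$ and a map $\eta:U\to\Delta^+$ such that every member of $\mathcal C$ is $\eta^{-1}(L)$ for some $L\in L^n(S)$.
4. $\mathcal C\subseteq\{\Phi(G)\mid\#G\le n\}$ for some monotonic semantics $\Phi$ with bounded finite thickness.
5. $\mathcal C$ has finite elasticity and $\mathcal C^{(n)}\subseteq\{\emptyset\}$.

*Proof* $1\Rightarrow2$. A class with finite thickness is countable. List $\mathcal T$ without repetition as $T_1,T_2,\dots$. If $A_j$ lies in exactly the sets $T_{i_1},\dots,T_{i_k}$, put
$$\eta(A_j)=0^j\,1\,0^{i_1}1\cdots0^{i_k}1\,1 .$$
This map is injective, and $T_i$ is the inverse image of the language of the pattern $x10^i1y$.

$2\Rightarrow3$. Take one axiom $p(\pi)\leftarrow$ for each pattern $\pi$.

$3\Rightarrow4$. Put $\Phi(\Gamma)=\eta^{-1}(L(\Gamma,p))$. Only the empty EFS is reduced with respect to $\emptyset$. If $\Gamma$ is reduced with respect to a nonempty finite set $F$, then by Lemma 1 no axiom is longer than the longest word of $\eta(F)$. By Lemma 2 there are only finitely many such $\Gamma$.

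$4\Rightarrow5$. Let $\mathcal C_j=\{\Phi(G)\mid\#G\le j\}$. For $R\in\mathcal C_n$, let $R^\circ\subseteq R$ be the set of those $A$ for which $R=\Phi(G)$ for some $G$ that has at most $n$ elements and is reduced with respect to $\{A\}$. The sets $R^\circ$ form a class with finite thickness. If $\#G\le n$ and $A\in\Phi(G)$, then some subset of $G$ is reduced with respect to $\{A\}$. Hence $\Phi(G)$ is the union of the at most $2^n$ sets $\Phi(G')^\circ$ with $G'\subseteq G$. By Theorem 3, $\mathcal C_n$ has finite elasticity.

Next we show that $\mathcal C_j^{(1)}\subseteq\mathcal C_{j-1}^{(0)}$ for $j\ge1$. Let $R\notin\mathcal C_{j-1}^{(0)}$. There is a finite set $F$ on which no member of $\mathcal C_{j-1}$ agrees with $R$. Suppose that $\#G\le j$ and $\Phi(G)$ agrees with $R$ on $F$. If a proper subset $G'$ of $G$ had $R\cap F\subseteq\Phi(G')$, then by monotonicity $\Phi(G')$ would also agree with $R$ on $F$, which is impossible. So $G$ is reduced with respect to $R\cap F$. Thus only finitely many members of $\mathcal C_j$ agree with $R$ on $F$, and $R\notin\mathcal C_j^{(1)}$.

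By induction, $\mathcal C^{(n)}\subseteq\mathcal C_n^{(n)}\subseteq\mathcal C_0^{(0)}=\{\emptyset\}$.

$5\Rightarrow1$. We first show that if $R_1,R_2,\ldots\in\mathcal C^{(0)}$ converge to $R$, then $R\subseteq R_k$ for all large $k$. Take a finite $F\subseteq R$ as in Lemma 4. A member of $\mathcal C^{(0)}$ that includes $F$ is a limit of members of $\mathcal C$ that include $F$, so it includes $R$. And $F\subseteq R_k$ for all large $k$.

Put $\mathcal K_j=\mathcal C^{(j)}\cup\{\emptyset\}$. These classes are compact, and $\mathcal K_0\supseteq\dots\supseteq\mathcal K_n=\{\emptyset\}$. Each nonempty $R\in\mathcal K_0$ lies in $\mathcal K_j-\mathcal K_{j+1}$ for exactly one $j<n$. The members of $\mathcal K_{j+1}$ that are included in $R$ form a compact class containing $\emptyset$. Let $g(R)$ be one of them nearest to $R$, and define
$$\mathcal T=\{R-g(R)\mid R\in\mathcal K_0,\ R\ne\emptyset\}.$$
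We have $R=(R-g(R))\cup g(R)$, and at most $n$ applications of $g$ lead from $R$ to $\emptyset$. Hence $\mathcal C\subseteq\mathcal T^{[n]}$.

Suppose that some element $A$ lies in infinitely many members of $\mathcal T$. Then there are a number $j$ and distinct sets $R_1,R_2,\ldots\in\mathcal K_j-\mathcal K_{j+1}$ with $A\in R_k-g(R_k)$ for all $k$. Passing to a subsequence, we may assume that they converge to a set $R$. As an accumulation point of $\mathcal K_j$, this set lies in $\mathcal K_{j+1}$.

For large $k$ we have $R\subseteq R_k$, so $R$ was a candidate for $g(R_k)$. The distance from $R_k$ to $g(R_k)$ is therefore at most the distance from $R_k$ to $R$, which tends to 0. But $R_k$ and $g(R_k)$ differ on the fixed element $A$ for every $k$. This contradiction shows that $\mathcal T$ has finite thickness. □

We add three remarks on the limits of these results.

First, the number $n$ in Theorem 5 cannot be lowered by choosing other pieces. The class $L^n(S)$ contains all sets of at most $n$ words, so $(L^n(S))^{(n-1)}$ contains the singletons.

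Second, finite elasticity alone does not suffice in condition 5. Let $\mathcal C$ consist of the nonempty finite languages whose size is at most the length of their shortest word. A member containing $w$ has at most $|w|$ elements, so $\mathcal C$ has finite elasticity. But $\{w\}\in\mathcal C^{(n)}$ whenever $|w|>n$. So this inferable class satisfies none of the five conditions for any $n$.

Third, the implication $5\Rightarrow1$ cannot be made effective. Let $W_1\subset W_2\subset\cdots$ be the finite stages of an enumeration of a recursively enumerable, nonrecursive set $W$ of numbers. Their complements form an indexed family $\mathcal C$. It is a descending sequence, so it has finite elasticity. Its only accumulation point is the complement of $W$, so condition 5 holds with $n=2$. If $\mathcal T$ has finite thickness, then $\mathcal T\cup\{\emptyset\}$ is compact, and so is each $\mathcal T^{[k]}$ because union is continuous. Thus $\mathcal C\subseteq\mathcal T^{[k]}$ makes the complement of $W$ a finite union of members of $\mathcal T$, and these cannot all be recursive.

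## 6. Discussion

The interaction between axioms gives EFS's their expressive power, but their inferability has the same source as that of unions. A language has boundedly many pieces, and any word of a piece bounds the size of its description. Theorem 10 shows that, together with linear space, this is all that a bound on the number of axioms expresses. One axiom is worth $\Theta(N\log N)$ bits of program to the words of length at least $N$.

The two directions of Theorem 10 do not return to the same signature, because Theorem 9 spends auxiliary symbols on work space. We do not know a comparable description of $\mathrm{ax}_S$ for a single prescribed signature, in particular when $\Delta=\Sigma$.
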